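\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mc}{\mathcal}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Polytopes of a single combinatorial type approximate all convex bodies
at a nearly optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximation of convex bodies by polytopes whose face lattice is
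chosen before the body is known.
In every fixed dimension $d\ge3$ and for arbitrarily large $N$, we give a
simplicial type with $N$ vertices and bounded vertex degrees whose convex
realizations approximate every convex body in the unit ball with Hausdorff error
$O(N^{-2/(d-1)}\log N)$.
Up to the logarithm, this is optimal even when the type may depend on the body.
In dimension three we treat all types: if the graph of a type has treewidth $w$,
then its worst-case error lies between $cw^{-2}$ and $Cw^{-2}\log w$ with absolute
constants.
Hence a sequence of types of $3$-polytopes approximates the space of convex bodies
if and only if the treewidths tend to infinity.
We apply the estimates to global optimization problems with Lipschitz data.
\end{abstract}

\section{Introduction}

The approximation of convex bodies by polytopes is a classical subject.
By the work of Dudley \cite{Dudley} and of Bronshtein and Ivanov \cite{BI}, every
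convex body in the unit ball of $\R^d$ is within Hausdorff distance
$O(N^{-2/(d-1)})$ of a polytope with at most $N$ facets, and of one with at most
$N$ vertices.
This order is optimal.
It remains valid when faces of all dimensions are counted, as was shown up to
logarithms in \cite{AFM} and without them in \cite{AAFM}.
In these constructions the face lattice depends on the body.

\medskip

In shape optimization the body is the unknown, so a space of polytopes must be
selected in advance.
Rieger \cite{Rieger} prescribes a normal direction at each of $N$ vertices.
The admissible configurations form a convex cone given by $N(N-1)$ inequalities,
the face lattice varies within this cone, and the error bound is at best of order
$N^{-1/(d-1)}$.

Mesh-based methods \cite{BW,BKW} prescribe the connectivity and move the nodes.
For a surface mesh with bounded vertex degrees, convexity then amounts to $O(N)$
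conditions on dihedral angles.
It is not clear, however, which bodies such a mesh can approach while remaining
convex.
On regular grids with fixed nodes, convex piecewise linear functions are not dense
among the convex functions \cite{CL}.
In view of this obstruction, \cite{BKW} uses either a relaxed notion of convexity
or curved elements in $\R^3$.
Avoiding a fixed combinatorial structure is also one of the aims of \cite{Rieger}.

There are positive results on prescribed types.
Schramm \cite{Schramm} proved that every type of $3$-polytope can be realized with
all edges tangent to a given smooth strictly convex body.
Houska, M\"uller and Villanueva \cite[Theorem 1]{HMV} proved that for every
$\eps>0$ some class of polytopes with a fixed configuration of facet normals is
$\eps$-dense.
Neither statement bounds the error in terms of the size of the type.

\medskip

We show that prescribing the face lattice costs at most one logarithm.
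The type is obtained from a uniform grid on the boundary of the cube by a number of
barycentric subdivisions that depends only on $d$.
If it has $N$ vertices, its convex realizations approximate every convex body in
the unit ball with error
\[O(N^{-2/(d-1)}\log N),\]
where the constant depends only on $d$.
For $d=3$ we determine the worst-case error of \emph{every} type up to one
logarithm: it is between $cw^{-2}$ and $Cw^{-2}\log w$, where $w$ is the treewidth
of the graph.
We do not know whether the logarithms can be removed.
Our constants are very large, and we make no claim that the facets are shape regular
or that the set of admissible vertex configurations is convex.

In Section \ref{sec:background} we fix notation and recall facts on fans.
In Section \ref{sec:sparse} we approximate a given body by a polytope whose faces
are evenly spread when they are located by position plus normal.
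In Section \ref{sec:transfer} we show that such a polytope is a limit of
realizations of a mesh chosen in advance.
In Section \ref{sec:approximation} we deduce the error bounds in arbitrary
dimension, and in Section \ref{sec:three} we treat all types in $\R^3$.
Section \ref{sec:optimization} contains the application to global optimization.

\section{Background and definitions}
\label{sec:background}

Let $d\ge3$.
We write $\mc{K}^d$ for the space of nonempty compact convex subsets of $\R^d$ with
the Hausdorff distance $\dist_H$, and $B_\rho$ for the closed Euclidean ball of
radius $\rho$ about the origin.
For $K\in\mc{K}^d$ let $\|K\|:=\max_{x\in K}\|x\|$ and
$\sigma(K,y):=\max_{x\in K}x^Ty$.
If $0\in\interior K$, then $K^\circ$ is the polar body and
$\gamma_K:=\sigma(K^\circ,\cdot)$ is the gauge of $K$.
Faces of polytopes are nonempty and proper.
The letters $c$ and $C$ denote positive constants that depend only on $d$ and may
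change from line to line.

\subsection{Polytopes of prescribed type}

A \emph{type} $\T$ is an isomorphism class of face lattices of $d$-polytopes.
Let $\mc{P}_\T$ be the set of all polytopes of type $\T$ in $\R^d$, which we call
its \emph{realizations}, and let $\overline{\mc{P}}_\T$ be its closure in
$\mc{K}^d$.
Both sets are invariant under invertible affine maps.
We put
\[e(\T,K):=\inf_{P\in\mc{P}_\T}\dist_H(K,P),\]
\[E(\T):=\sup_{\|K\|\le1}e(\T,K),\qquad\beta(\T):=e(\T,B_1).\]
Small realizations near the origin show that $\beta(\T)\le E(\T)\le1$.

\begin{definition}
A sequence $(\T_k)_k$ of types is a Galerkin sequence if $E(\T_k)\to0$.
\end{definition}

The following lower bound is classical.

\begin{lemma}\label{lem:lower}
If $\T$ has $N$ vertices, then $\beta(\T)\ge cN^{-2/(d-1)}$.
\end{lemma}

\begin{proof}
Let $P\in\mc{P}_\T$ with $\eps:=\dist_H(P,B_1)<1$.
For each $u\in S^{d-1}$ some vertex $p$ satisfies $u^Tp\ge1-\eps$ and
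$\|p\|\le1+\eps$, so $\|u-p/\|p\|\|^2\le4\eps$.
Thus $N$ caps of chordal radius $2\sqrt\eps$ cover $S^{d-1}$.
\end{proof}

We call $K$ \emph{normalized} if $B_{1/d}\subset K\subset B_1$.
It suffices to approximate such bodies, and approximation from inside costs only a
constant factor.

\begin{lemma}\label{lem:john}
For every type $\T$ the following statements hold.
\begin{itemize}
\item[a)] We have $E(\T)\le d\sup\{e(\T,K):K\text{ is normalized}\}$.
\item[b)] Every $K\in\mc{K}^d$ with interior points contains some $P\in\mc{P}_\T$
with $\dist_H(K,P)\le2d(d+1)E(\T)\|K\|$.
\end{itemize}
\end{lemma}

\begin{proof}
By John's theorem, a body with interior points has the form $K=z+AK'$ with $K'$
normalized and $A$ invertible.
Since $z+AB_{1/d}\subset K$, we have $\|A\|\le d\|K\|$.
This gives a), because such bodies are dense and $e(\T,\cdot)$ is continuous.

For b), choose $P'\in\mc{P}_\T$ with $\dist_H(P',K')\le\eps:=2E(\T)$.
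Then $P'':=P'/(1+d\eps)\subset K'$ and $\dist_H(P'',K')\le(d+1)\eps$.
Take $P:=z+AP''$.
\end{proof}

\subsection{Fans and their refinements}

All fans are finite, cover $\R^d$ and consist of pointed polyhedral cones.
A \emph{wall} is a cone of dimension $d-1$ in the fan.
The \emph{mesh size} of a fan is the largest Euclidean diameter of a set
$\tau\cap S^{d-1}$, where $\tau$ is one of its cones.
If $P$ is a polytope with $0\in\interior P$, its \emph{face fan} $\Sigma(P)$
consists of $\{0\}$ and the cones over its faces.

A \emph{derived subdivision} of a fan is obtained by choosing a ray in the relative
interior of every nonzero cone and forming the cones spanned by these rays along
chains of faces.
We use two standard facts, see \cite{ES,AI}.
\begin{itemize}
\item[(F1)] A function is the gauge of a polytope with face fan $\Sigma$ if and only
if it is positive outside the origin, is linear on each cone of $\Sigma$, and has a
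strictly convex kink along each wall.
\item[(F2)] If $\Sigma'$ is a derived subdivision of $\Sigma(P)$, then $P$ is a
limit of polytopes with face fan $\Sigma'$.
\end{itemize}
For (F2) one runs through the faces in order of decreasing dimension and adds a
point on the chosen ray slightly beyond the face.
If $P$ has type $\T$, the resulting simplicial type depends only on $\T$.
It is the barycentric subdivision $\sd\T$, and its iterates are denoted by
$\sd^r\T$.

A refinement $\Sigma'$ of a fan $\Sigma$ is \emph{coherent} if there is a function
$\psi:\R^d\to\R$ that is linear on each cone of $\Sigma'$ and has a strictly convex
kink along every wall of $\Sigma'$ whose two adjacent maximal cones lie in the same
cone of $\Sigma$.

\begin{lemma}\label{lem:coherent}
If $\Sigma'$ is a coherent refinement of $\Sigma$, then every limit of polytopes
with face fan $\Sigma$ is a limit of polytopes with face fan $\Sigma'$.
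\end{lemma}

\begin{proof}
Let $\Sigma(P)=\Sigma$.
Along a wall of $\Sigma'$, either $\gamma_P$ has a strictly convex kink, or it has
no kink and $\psi$ has a strictly convex one.
By (F1), the set $\{\gamma_P+t\psi\le1\}$ is a polytope with face fan $\Sigma'$ for
small $t>0$.
It converges to $P$ as $t\to0$.
\end{proof}

\section{Polytopes with locally bounded complexity}
\label{sec:sparse}

The faces of a good approximation may cluster in space, and their normals may
cluster on the sphere.
We therefore locate a face by adding position and normal.
This idea underlies \cite{Dudley,BI} and Minty's parameterization of monotone
operators \cite{Minty}.

Let $P$ be a polytope with $0\in\interior P$, and let
\[Z(P):=\{(x,y)\in P\times P^\circ:x^Ty=1\}.\]
For $(x,y),(x',y')\in Z(P)$ and $t>0$, expanding the square gives
\begin{equation}\label{eq:minty}
\begin{split}
\|(x+y)-t(x'+y')\|^2
={}&\|x-tx'\|^2+\|y-ty'\|^2+2(1-t)^2\\
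&+2t(1-x^Ty')+2t(1-x'^Ty).
\end{split}
\end{equation}
All five terms on the right are nonnegative.
For a face $F$ of $P$, let $F^\diamond$ be the dual face of $P^\circ$, so that
$F\times F^\diamond\subset Z(P)$, and define
\[M_F:=\Big\{\frac{x+y}{\|x+y\|}:x\in F,\ y\in F^\diamond\Big\}\subset S^{d-1}.\]
The denominator is nonzero because $x^Ty=1$.
We call two sets \emph{$h$-close} if they contain unit vectors at distance at most
$h$ from each other.

\begin{definition}
A polytope $P$ with $0\in\interior P$ is $(h,m)$-sparse if for every face $F$ there
are at most $m$ faces $F'$ such that $M_F$ and $M_{F'}$ are $h$-close.
\end{definition}

To construct sparse polytopes we first smooth the body.
For normalized $K$ and $\delta>0$ let
\[g(x):=\log\Big(\frac1{\vol K^\circ}\int_{K^\circ}e^{x^Ty/\delta}\,dy\Big),
\qquad L:=\{x:g(x)\le1/\delta\}.\]
The first three derivatives of $g$ at $x$ are the mean, the covariance and the third
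central moment of $Y/\delta$, where $Y$ has density proportional to
$e^{x^Ty/\delta}$ on $K^\circ$.
In particular $\nabla^2g$ is positive definite.
Bubeck and Eldan \cite{BE} proved that
$|\mathbb{E}\xi^3|\le2(\mathbb{E}\xi^2)^{3/2}$ for every centered real random
variable $\xi$ with log-concave density, and deduced that functions of this form are
self-concordant.
Write
\[\|v\|_x:=(v^T\nabla^2g(x)v)^{1/2},\qquad
D(p,x):=g(p)-g(x)-\nabla g(x)^T(p-x),\]
and let $s:=\|p-x\|_x$.
The standard inequalities for self-concordant functions
\cite[Section 4.1]{Nesterov} state that $D(p,x)\ge s-\log(1+s)$, and that for $s<1$
we have $D(p,x)\le-s-\log(1-s)$ and
\begin{equation}\label{eq:norms}
(1-s)\|v\|_x\le\|v\|_p\le(1-s)^{-1}\|v\|_x\quad\text{for all }v.
\end{equation}
The bounds on $D$ imply
\begin{equation}\label{eq:bregman}
s\le\tfrac12\ \Rightarrow\ D(p,x)\le s^2,\qquad
D(p,x)\le\tfrac14\ \Rightarrow\ s\le2\sqrt{D(p,x)}.
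\end{equation}

The next lemma is the only source of the logarithm in our results.

\begin{lemma}\label{lem:smooth}
There is $\delta_0=\delta_0(d)>0$ such that for normalized $K$ and
$\delta\le\delta_0$ we have
$K\subset L\subset(1+C\delta\log\frac1\delta)K\subset B_2$ and
\[\frac1{2\delta}\le\|\nabla g(x)\|\le\frac d\delta
\quad\text{for all }x\in\partial L.\]
\end{lemma}

\begin{proof}
We have $B_1\subset K^\circ\subset B_d$ and $\delta g\le\gamma_K$.
Given $x$, choose $y_0\in K^\circ$ with $x^Ty_0=\gamma_K(x)$.
On the subset $(1-\delta)y_0+\delta K^\circ$ of $K^\circ$ we have
\[x^Ty\ge(1-\delta)\gamma_K(x)-\delta d\|x\|\ge(1-(d+1)\delta)\gamma_K(x).\]
Restricting the integral to this subset gives
\[\delta g(x)\ge(1-(d+1)\delta)\gamma_K(x)-d\delta\log\tfrac1\delta,\]
and the inclusions follow.
The upper gradient bound holds because $\delta\nabla g(x)\in K^\circ$.
The lower one follows from $\nabla g(x)^Tx\ge g(x)-g(0)=1/\delta$ and $\|x\|\le2$.
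\end{proof}

Now we sample $\partial L$ in the local norms.
Their balls play the role of the Macbeath regions in \cite{AFM,AAFM}.

\begin{proposition}\label{prop:sparse}
There are $m=m(d)\in\N$ and $h_0=h_0(d)\in(0,\frac12)$ such that for every
normalized $K$ and every $h\in(0,h_0]$ some $(h,m)$-sparse polytope $P$ satisfies
\[\dist_H(K,P)\le Ch^2\log\tfrac1h.\]
If $K=B_1$, then in addition $\dist_H(B_\rho,P)\le Ch^2$ for some $\rho\in[1,2]$.
\end{proposition}

\begin{proof}
Let $\eta:=1/100$ and $\delta:=4d(d+1)^2h^2/\eta^2$.
Choose $h_0$ so that $\delta\le\min\{\delta_0,1/(2d)\}$.
Let $X\subset\partial L$ be a maximal set such that
\[\max\{\|p-q\|_p,\|p-q\|_q\}\ge\eta\quad\text{for all distinct }p,q\in X.\]
It is finite because $\partial L$ is compact.
We put $P:=\co X$.

\medskip

We first estimate the error.
For $y\ne0$ let $\bar x=\bar x(y)$ maximize $x^Ty$ on $L$.
Then $\nabla g(\bar x)=\mu y$ with $\mu>0$.
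As $g$ is constant on $\partial L$,
\begin{equation}\label{eq:depth}
D(p,\bar x)=\mu\,(\sigma(L,y)-p^Ty)\quad\text{for all }p\in X.
\end{equation}
By maximality, some $p\in X$ has $\|p-\bar x\|_{\bar x}<\eta$.
Hence \eqref{eq:bregman} gives
\begin{equation}\label{eq:support}
0\le\mu\,(\sigma(L,y)-\sigma(P,y))\le\eta^2.
\end{equation}
For $\|y\|=1$ we have $\mu\ge1/(2\delta)$, so $\dist_H(L,P)\le\delta$.
With Lemma \ref{lem:smooth} this proves the first error bound and
$B_{1/(2d)}\subset P\subset B_2$.
If $K=B_1$, then $L$ is a ball by symmetry, which proves the second bound.

\medskip

Next we show that shallow caps are small in the local norms.
For $y\in\partial P^\circ$ let
\[X_y:=\{p\in X:1-p^Ty\le\eta^2\delta/(2d)\}.\]
We have $\sigma(P,y)=1$ and $\|y\|\ge1/2$, so $\mu\le2d/\delta$.
By \eqref{eq:depth} and \eqref{eq:support}, every $p\in X_y$ satisfies
$D(p,\bar x)\le2\eta^2$, and thus $\|p-\bar x\|_{\bar x}\le3\eta$ by
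\eqref{eq:bregman}.
Now \eqref{eq:norms} yields
\begin{equation}\label{eq:cap}
\|p'-p\|_p\le\frac{6\eta}{1-3\eta}\le7\eta\quad\text{for all }p,p'\in X_y.
\end{equation}

\medskip

Finally, fix a face $F$ and a vertex $p$ of $F$, and suppose that $M_{F'}$ is
$h$-close to $M_F$.
Choose $(x,y)\in F\times F^\diamond$ and $(x',y')\in F'\times F'^\diamond$ such that
the directions of $z:=x+y$ and $z':=x'+y'$ are at distance at most $h$.
Both vectors have length at most $2+2d$.
Identity \eqref{eq:minty} with $t=\|z\|/\|z'\|$ gives
$2t(1-x'^Ty)\le h^2\|z\|^2$, and so
\[1-x'^Ty\le2(d+1)^2h^2=\eta^2\delta/(2d).\]
Therefore some vertex $p'$ of $F'$ belongs to $X_y$, as does $p$.
All vertices of $F'$ belong to $X_{y'}$.
By \eqref{eq:cap} and \eqref{eq:norms}, each vertex $q$ of $F'$ satisfies
\[\|q-p\|_p\le7\eta+\frac{7\eta}{1-7\eta}\le15\eta.\]
By \eqref{eq:norms}, the points of $X$ in this ellipsoid have mutual distances at
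least $\eta/2$ in the norm $\|\cdot\|_p$.
Comparing volumes shows that there are at most $61^d$ of them.
A face is determined by its vertices, so $m:=2^{61^d}$ suffices.
\end{proof}

\section{Transferring a mesh to a polytope}
\label{sec:transfer}

The sets $M_F$ arise from a piecewise linear change of coordinates on $\partial P$.
A \emph{flag} of $P$ is a chain of faces $F_0\subset\dots\subset F_{d-1}$ with
$\dim F_i=i$.

\begin{lemma}\label{lem:homeo}
Let $P$ be a polytope with $0\in\interior P$.
There are a fan $\Sigma$ and a homeomorphism $\Lambda:\R^d\to\R^d$, linear on each
cone of $\Sigma$, with the following properties.
\begin{itemize}
\item[a)] The polytope $P$ is a limit of polytopes with face fan $\Sigma$.
\item[b)] The maximal cones $\tau$ of $\Sigma$ are indexed by a flag $(F_i)_i$ and a
number $k\in\{0,\dots,d-1\}$.
Each has at most $d+1$ walls and satisfies
$\Lambda(\tau)\cap S^{d-1}\subset M_{F_k}$.
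\end{itemize}
\end{lemma}

\begin{proof}
For every face $F$ choose relative interior points $b_F$ of $F$ and $c_F$ of
$F^\diamond$.
Given a flag, write $b_i:=b_{F_i}$ and $c_i:=c_{F_i}$.
The simplices $\co\{b_0,\dots,b_{d-1}\}$ triangulate $\partial P$, and the simplices
$\co\{c_0,\dots,c_{d-1}\}$ triangulate $\partial P^\circ$.
Let $\theta:\partial P^\circ\to\partial P$ be the simplicial homeomorphism with
$\theta(c_F)=b_F$.

Let $x$ and $y$ be relative interior points of $F$ and $G^\diamond$.
Then $x$ is a convex combination of points $b_H$ along a chain ending at $F$, and
$y$ is a convex combination of points $c_H$ along a chain starting at $G$.
We have $x^Ty=1$ if and only if $F\subset G$.
Hence $Z(P)$ is the union, over all flags and all $k$, of the cells
\begin{equation}\label{eq:cell}
\co\{b_0,\dots,b_k\}\times\co\{c_k,\dots,c_{d-1}\}\subset F_k\times F_k^\diamond.
\end{equation}
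Each cell is a product of two simplices, has dimension $d-1$ and has at most $d+1$
facets.
The maps
\[\phi_1(x,y):=\tfrac12(x+\theta(y)),\qquad\phi_2(x,y):=x+y\]
are continuous on $Z(P)$ and affine on each cell.

For $z=\sum_i\lambda_ib_i\in\partial P$ put $s_k(z):=\lambda_0+\dots+\lambda_k$ and
$s_{-1}:=0$.
These functions do not depend on the simplex containing $z$.
The map $\phi_1$ sends the cell \eqref{eq:cell} onto
\begin{equation}\label{eq:piece}
\{z\in\co\{b_0,\dots,b_{d-1}\}:s_{k-1}(z)\le\tfrac12\le s_k(z)\}.
\end{equation}
It is injective on $Z(P)$: when the barycentric weights of $z=\phi_1(x,y)$ are
ordered by dimension, the first half of their total mass determines $x$ and the
second half determines $\theta(y)$.
Thus $\phi_1:Z(P)\to\partial P$ is a homeomorphism.

Let $\Sigma_1$ be the derived subdivision of $\Sigma(P)$ with rays through the
points $b_F$.
Extend each $s_k$ linearly to the cones of $\Sigma_1$, and cut these cones along the
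zero sets of $2s_k-s_{d-1}$ for $0\le k\le d-2$.
This gives a fan $\Sigma$ whose maximal cones are the cones over the sets
\eqref{eq:piece}.
The function $\sum_{k=0}^{d-2}|2s_k-s_{d-1}|$ shows that $\Sigma$ is a coherent
refinement of $\Sigma_1$.
So a) follows from (F2) and Lemma \ref{lem:coherent}.

By \eqref{eq:minty}, the equation $\phi_2(x,y)=t\phi_2(x',y')$ with $t>0$ forces
$t=1$ and $(x,y)=(x',y')$.
Hence $\phi_2\circ\phi_1^{-1}$, followed by radial projection, is a continuous
injection $\partial P\to S^{d-1}$.
By invariance of domain it is a homeomorphism.
Let $\Lambda$ be the positively homogeneous extension of $\phi_2\circ\phi_1^{-1}$.
It is a homeomorphism of $\R^d$, it is linear on each cone of $\Sigma$, and
\eqref{eq:cell} gives b).
\end{proof}

A lemma of Zeeman states that a suitable iterated derived subdivision of one complex
refines any other complex with the same support, see \cite[Lemma 3]{AI}.
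There the number of iterations is bounded by the size of the second complex.
We treat distant walls simultaneously and obtain a bound that is independent of its
size.

\begin{lemma}\label{lem:zeeman}
Let $\Delta$ be a fan of mesh size at most $h/2$.
Let the walls of a fan $\Gamma$ be colored with $r$ colors so that distinct
$h$-close walls have different colors.
Then some $r$-fold derived subdivision of $\Delta$ refines $\Gamma$.
\end{lemma}

\begin{proof}
Put $\Delta_0:=\Delta$.
We construct a derived subdivision $\Delta_i$ of $\Delta_{i-1}$ such that no wall of
color $i$ meets the interior of a maximal cone of $\Delta_i$.

Call a nonzero cone $\tau\in\Delta_{i-1}$ \emph{near} a wall $W$ of color $i$ if it
is contained in a maximal cone of $\Delta_{i-1}$ that meets $W\setminus\{0\}$.
The mesh size is at most $h/2$, so $\tau$ is near at most one such wall.
If $\tau$ is near $W$ and the hyperplane $H_W$ spanned by $W$ meets the relative
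interior of $\tau$, choose the ray of $\tau$ in this intersection.
Choose all other rays arbitrarily.

Consider a maximal cone of $\Delta_i$, given by a chain
$\tau_1\subset\dots\subset\tau_d$, and suppose that it meets $W\setminus\{0\}$ for a
wall $W$ of color $i$.
Then all $\tau_j$ are near $W$.
If the rays of $\tau_j$ and $\tau_k$, with $j<k$, were strictly on opposite sides of
$H_W$, then $H_W$ would meet the relative interior of $\tau_k$.
The ray of $\tau_k$ would then lie in $H_W$, which is a contradiction.
So the cone lies on one side of $H_W$, and its interior misses $W$.

Further subdivision preserves this property.
Thus the interior of a maximal cone of $\Delta_r$ meets no wall of $\Gamma$, and the
cone lies in a single cone of $\Gamma$.
\end{proof}

Now we transfer the mesh.
The last step of the proof follows the polytopality argument of Adiprasito and
Izmestiev \cite{AI}.

\begin{proposition}\label{prop:transfer}
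Let $Q\in\mc{P}_\T$ have a face fan of mesh size at most $h/2$, and let
$r:=(d+1)m^d$.
Then every $(h,m)$-sparse polytope belongs to $\overline{\mc{P}}_{\sd^r\T}$.
\end{proposition}

\begin{proof}
Let $P$ be $(h,m)$-sparse, and take $\Sigma$ and $\Lambda$ from Lemma
\ref{lem:homeo}.
The images under $\Lambda$ of the cones of $\Sigma$ form a fan $\Gamma$.

If $F\subset F'$ are faces of $P$, then $M_F\cap M_{F'}\ne\emptyset$, as any
$x\in F$ and $y\in F'^\diamond$ show.
Hence each face occurs in at most $m^{d-1}$ flags.
By Lemma \ref{lem:homeo} b) and sparsity, a wall of $\Gamma$ is $h$-close to at most
$m\cdot m^{d-1}(d+1)=r$ walls, including itself.
A greedy coloring therefore satisfies the assumption of Lemma \ref{lem:zeeman}.
We obtain an $r$-fold derived subdivision $\Delta'$ of $\Sigma(Q)$ that refines
$\Gamma$.
By (F2), it is the face fan of a polytope $Q'$ of type $\sd^r\T$.

The homeomorphism $\Lambda^{-1}$ is linear on each cone of $\Delta'$.
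So it maps $\Delta'$ to a combinatorially isomorphic fan $\Sigma'$ that refines
$\Sigma$.
On each maximal cone of $\Sigma$ the map $\Lambda$ is a linear isomorphism, so the
function $\gamma_{Q'}\circ\Lambda$ shows that this refinement is coherent.
By Lemma \ref{lem:homeo} a) and Lemma \ref{lem:coherent}, the polytope $P$ is a limit
of polytopes with face fan $\Sigma'$.
These have type $\sd^r\T$.
\end{proof}

The positions of the rays in this proof depend on $P$, but the type $\sd^r\T$ does
not.

\section{Approximation and Galerkin sequences}
\label{sec:approximation}

From now on we fix $r:=(d+1)m^d$ with $m$ from Proposition \ref{prop:sparse}.
This number depends only on $d$.

\begin{theorem}\label{thm:mesh}
Suppose that some realization of $\T$ has a face fan of mesh size at most
$h\le\frac12$.
Then
\[E(\sd^r\T)\le Ch^2\log\tfrac1h\quad\text{and}\quad\beta(\sd^r\T)\le Ch^2.\]
\end{theorem}

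\begin{proof}
Since both errors are at most $1$, we may assume that $2h\le h_0$.
Let $K$ be normalized, and apply Proposition \ref{prop:sparse} with $2h$ in place of
$h$.
By Proposition \ref{prop:transfer}, the resulting polytope $P$ lies in
$\overline{\mc{P}}_{\sd^r\T}$.
Lemma \ref{lem:john} a) gives the first estimate.
For the second, take $K=B_1$ and use $P/\rho$.
\end{proof}

The uniform grid on the boundary of the cube provides suitable types.

\begin{example}\label{ex:cube}
For $n\ge1$, cut each facet of $[-1,1]^d$ into $n^{d-1}$ congruent cubes.
The cones over these cubes and their faces form a fan of mesh size at most
$2\sqrt d/n$.
Let $\varphi:[-1,1]\to\R$ be convex and piecewise linear with kinks exactly at the
interior grid values.
The positively homogeneous extension of $z\mapsto\sum_i\varphi(z_i)$ from the
boundary of the cube shows that this fan is a coherent refinement of the face fan of
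the cube.
By Lemma \ref{lem:coherent} it is the face fan of a polytope.
We denote its type by $\mc{Q}_n$ and put $\mc{U}_n:=\sd^r\mc{Q}_n$.
\end{example}

This is our main result in arbitrary dimension.

\begin{theorem}\label{thm:main}
For every $d\ge3$ and $n\ge1$, the type $\mc{U}_n$ is simplicial, its vertex degrees
are at most $C$, and its number $N$ of vertices satisfies
$n^{d-1}\le N\le Cn^{d-1}$.
Moreover $\beta(\mc{U}_n)\le Cn^{-2}$ and
\[cN^{-2/(d-1)}\le E(\mc{U}_n)\le CN^{-2/(d-1)}\log N.\]
The lower bound holds for every type with $N$ vertices.
\end{theorem}

\begin{proof}
Each of the $2dn^{d-1}$ small cubes is divided into a number of simplices that
depends only on $d$, and each point lies in at most $d2^{d-1}$ small cubes.
This gives the combinatorial statements.
The upper bounds follow from Theorem \ref{thm:mesh} when $n\ge4\sqrt d$ and are
trivial otherwise.
The lower bound is Lemma \ref{lem:lower}.
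\end{proof}

A type that approximates the ball always has a face fan of small mesh size.

\begin{lemma}\label{lem:ball}
If $\beta:=\beta(\T)\le\frac18$, then some realization of $\T$ has a face fan of
mesh size at most $8\sqrt\beta$.
\end{lemma}

\begin{proof}
Choose $Q\in\mc{P}_\T$ with $B_{1-2\beta}\subset Q\subset B_{1+2\beta}$.
Each facet has diameter at most
$2\sqrt{(1+2\beta)^2-(1-2\beta)^2}\le6\sqrt\beta$.
Radial projection to $S^{d-1}$ is $\frac43$-Lipschitz on $\{\|x\|\ge\frac34\}$.
\end{proof}

Combining Lemma \ref{lem:ball} with Theorem \ref{thm:mesh} when
$\beta(\T)\le1/256$, and using $E\le1$ otherwise, shows that the ball controls all
other bodies after $r$ subdivisions.

\begin{corollary}
Every type $\T$ satisfies $E(\sd^r\T)\le C\beta(\T)\log(2/\beta(\T))$.
In particular, if $\beta(\T_k)\to0$, then $(\sd^r\T_k)_k$ is a Galerkin sequence.
\end{corollary}

\section{The case $d=3$}
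\label{sec:three}

In $\R^3$ no subdivision is needed.
By the theorems of Steinitz and Whitney, types of $3$-polytopes correspond to
\emph{polyhedral} graphs, that is, simple $3$-connected planar graphs.
We identify a type with its graph.

A \emph{tree decomposition} of a graph assigns a set of vertices, called a bag, to
each node of a tree, such that the two ends of each edge share a bag and the bags
containing any given vertex form a nonempty subtree.
The \emph{treewidth} is the least $w$ for which all bags can have size at most
$w+1$.
Polyhedral graphs have $w\ge3$.
We use two theorems from graph theory.
\begin{itemize}
\item[(G1)] A planar graph of treewidth at least $6k$ has the $k\times k$ grid as a
minor \cite{RST}.
\item[(G2)] Let $G$ and $H$ be simple and $3$-connected, where $H$ is a minor of $G$
and is not a wheel.
Then a copy of $H$ can be obtained from $G$ by deleting or contracting one edge at a
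time so that all intermediate graphs are simple and $3$-connected.
This is Seymour's splitter theorem \cite{Seymour}, see also
\cite[Chapter 12]{Oxley}.
\end{itemize}

The first lemma goes back to Steinitz, see \cite{RSZ}.

\begin{lemma}\label{lem:steinitz}
Let $P$ be a $3$-polytope with $0\in\interior P$, with vertices $x_v$ and with facets
$F$ in the planes $\{x:x^Ty_F=1\}$.
As functions of all $x_v$ and $y_F$, the products $x_v^Ty_F$ with $v\in F$ have
linearly independent gradients at this configuration.
\end{lemma}

\begin{proof}
A linear dependence with coefficients $\omega_{vF}$ satisfies
$\sum_F\omega_{vF}y_F=0$ for each $v$ and $\sum_v\omega_{vF}x_v=0$ for each $F$.
If it is nontrivial, its support is a simple planar bipartite graph with at least
one edge, and so has a node of degree one, two or three.
But any three vertices of a facet of $P$ or of $P^\circ$ are linearly independent.
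\end{proof}

Next we show that the closed spaces are ordered by the minor relation.
The single steps are known.
Bending a facet along a diagonal is the method of Barnette and Gr\"unbaum \cite{BG},
and limits under edge contraction are used in \cite{HSW}.

\begin{proposition}\label{prop:minor}
Let $G$ and $H$ be polyhedral graphs, where $H$ is a minor of $G$ and is not a wheel.
Then $\overline{\mc{P}}_H\subset\overline{\mc{P}}_G$.
\end{proposition}

\begin{proof}
By (G2) it suffices to treat two polyhedral graphs related by the deletion or
contraction of one edge.
Let $P\in\mc{P}_H$, translated so that $0\in\interior P$.
Contraction is deletion in the dual graph, and polarity is continuous.
So we may assume that $H$ arises from $G$ by deleting an edge $ab$.

Since the faces of a polyhedral graph are unique, $ab$ is a diagonal of a facet
$F_0$ of $P$.
It splits the other vertices of $F_0$ into nonempty sets $V_-$ and $V_+$.
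We label them so that $\nu:=x_a\times x_b$ satisfies $x_v^T\nu<0$ on $V_-$ and
$x_v^T\nu>0$ on $V_+$.
In the system $x_v^Ty_F=1$, $v\in F$, replace the equations with $F=F_0$ and
$v\in V_+$ by
\[x_v^T(y_{F_0}+t\,x_a\times x_b)=1.\]
By Lemma \ref{lem:steinitz} and the implicit function theorem, the new system has
solutions for small $t>0$ that converge to the original configuration as $t\to0$.

For such a solution put $y_+:=y_{F_0}+t\,x_a\times x_b$.
Then $x_v^Ty_{F_0}<1$ on $V_+$ and $x_v^Ty_+<1$ on $V_-$, while $x_a$ and $x_b$ lie
in both planes.
All inequalities that were strict at $t=0$ remain strict.
Hence the planes given by $y_+$ and the $y_F$ support $P_t:=\co\{x_v\}$, and the
incidences are exactly those of $G$.
The corresponding facets are small perturbations of convex polygons, so their
vertices have the cyclic orders prescribed by $G$.
Each of their edges belongs to two of them, so they are all the facets of $P_t$.
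Thus $P_t\in\mc{P}_G$ and $P_t\to P$.
\end{proof}

The types from Example \ref{ex:cube} fit into planar grids of comparable size.

\begin{lemma}\label{lem:grid}
There is an absolute constant $C_1$ such that, for $d=3$ and $k\ge C_1n$, the graph
$\mc{U}_n$ is a minor of the $k\times k$ grid.
\end{lemma}

\begin{proof}
Draw $\mc{U}_n$ on the boundary of the cube, using barycenters in all subdivisions.
For a vertex $v$ let $S_v$ be the union of the closed first thirds of the edges at
$v$, and for an edge $e$ let $S_e$ be its closed middle third.
These connected sets are pairwise disjoint, except for the pairs $S_v,S_e$ with
$v\in e$.
Disjoint ones are at distance at least $c/n$, because after scaling by $n$ only
finitely many local configurations occur up to congruence.

Choose a point $o$ on the boundary of the cube that is not on the graph.
There is a $C$-Lipschitz map from $[0,1]^2$ to this surface that sends the open square
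homeomorphically to the complement of $o$.
To obtain it, map the square to a disc, wrap the disc around the sphere in geodesic
polar coordinates, and project radially to the cube.
The preimages of the sets $S_v$ and $S_e$ are connected, have the same intersection
pattern, and are at distance at least $c/n$ when disjoint.

Place the uniform $k\times k$ grid on the square, and replace each preimage by the
set of corners of all closed grid cells that it meets.
These sets $S'_v$ and $S'_e$ are connected in the grid.
For $k\ge C_1n$ with $C_1$ large, they still have the same intersection pattern.
For each edge $e=uv$, choose a shortest path in $S'_e$ from $S'_u$ to $S'_v$.
Contracting each $S'_v$ to a vertex and each path to an edge gives $\mc{U}_n$.
\end{proof}

Conversely, small faces force large treewidth.
The proof is the usual argument with crosses in a grid.

\begin{lemma}\label{lem:treewidth}
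If a polyhedral graph is embedded in $S^2$ with all faces of diameter at most $h$,
then its treewidth satisfies $w+1\ge1/(3h)$.
\end{lemma}

\begin{proof}
Choose $k\ge1/(3h)$ numbers $t_1,\dots,t_k\in[-\frac12,\frac12]$ with spacing $3h$.
Let $A_i$ be the set of vertices of all closed faces that meet the circle
$\{z\in S^2:z_1=t_i\}$, and define $A'_i$ in the same way with $z_2=t_i$.
Each of these sets is connected in the graph.
The $A_i$ are pairwise disjoint, and so are the $A'_j$.
Each $A_i$ meets each $A'_j$, because the two circles intersect.

Hence the sets $A_i\cup A'_j$ are connected and pairwise intersecting.
In a tree decomposition, the bags meeting one of them form a subtree.
These subtrees intersect pairwise, so some bag meets all $A_i\cup A'_j$.
A bag with fewer than $k$ vertices would miss some $A_i$ and some $A'_j$.
Therefore $w+1\ge k$.
\end{proof}

We can now describe the approximation power of every type of $3$-polytope.

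\begin{theorem}\label{thm:three}
There are absolute constants $c,C>0$ such that every polyhedral graph $G$ of
treewidth $w$ satisfies
\[\frac c{w^2}\le\beta(G)\le\frac C{w^2}\quad\text{and}\quad
\frac c{w^2}\le E(G)\le\frac{C\log w}{w^2}.\]
In particular, a sequence of types of $3$-polytopes is a Galerkin sequence if and
only if the treewidths tend to infinity.
\end{theorem}

\begin{proof}
If $\beta(G)\le\frac18$, Lemmas \ref{lem:ball} and \ref{lem:treewidth} give
$w+1\ge1/(24\sqrt{\beta(G)})$.
Since $E(G)\ge\beta(G)$, both lower bounds follow.
They are trivial when $\beta(G)>\frac18$.

For the upper bounds we may assume that $w$ is large.
Let $k:=\lfloor w/6\rfloor$ and $n:=\lfloor k/C_1\rfloor\ge1$.
By (G1) and Lemma \ref{lem:grid}, the graph $\mc{U}_n$ is a minor of $G$.
It is a triangulation with more than four vertices, so it is not a wheel.
Proposition \ref{prop:minor} gives $\beta(G)\le\beta(\mc{U}_n)$ and
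$E(G)\le E(\mc{U}_n)$, and Theorem \ref{thm:main} completes the proof.
\end{proof}

\begin{example}
By Lemma \ref{lem:treewidth} and Theorem \ref{thm:three}, every polyhedral graph $G$
embedded in $S^2$ with faces of diameter at most $h\le\frac12$ satisfies
$E(G)\le Ch^2\log\frac1h$.
For the uniformly refined icosahedron with $N$ vertices, this is
$E(G)\le CN^{-1}\log N$.
On the other hand, prisms, bipyramids and stacked $3$-polytopes have bounded
treewidth, so their errors stay bounded away from zero however many vertices they
have.
\end{example}

\section{Global optimization in $\mc{K}^d$}
\label{sec:optimization}

We return to arbitrary $d\ge3$ and consider the model problem of
\cite[Section 8]{Rieger}.
Let $\hat K\in\mc{K}^d$ have interior points.
Let $\Phi$ and $\Psi_1,\dots,\Psi_J$ be real $\ell$-Lipschitz functions on
$\{K\in\mc{K}^d:K\subset\hat K\}$, and assume that
\[\mc{M}:=\{K\in\mc{K}^d:K\subset\hat K,\ \Psi_j(K)\le0\text{ for all }j\}\]
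is nonempty.
By Blaschke's selection theorem, $\Phi$ attains its minimum on $\mc{M}$.
Given a Galerkin sequence $(\T_k)_k$, we relax the constraints as in \cite{Rieger}
and put
\begin{align*}
\eps_k&:=4d(d+1)E(\T_k)\|\hat K\|,\\
\mc{M}_k&:=\{P\in\mc{P}_{\T_k}:P\subset\hat K,\
\Psi_j(P)\le\ell\eps_k\text{ for all }j\}.
\end{align*}
The following result also holds for any larger numbers $\eps_k$ that tend to zero.

\begin{theorem}
Each $\mc{M}_k$ is nonempty, and
\[\inf_{\mc{M}_k}\Phi\le\min_{\mc{M}}\Phi+\ell\eps_k.\]
If $P_k\in\mc{M}_k$ and $\Phi(P_k)-\inf_{\mc{M}_k}\Phi\to0$, then the distance from
$P_k$ to the set of minimizers of $\Phi$ on $\mc{M}$ tends to zero.
\end{theorem}

\begin{proof}
Let $K^*$ be a minimizer.
For small $t>0$, the body $(1-t)K^*+t\hat K$ has interior points, lies in $\hat K$
and is within $\eps_k/2$ of $K^*$.
By Lemma \ref{lem:john} b) it contains some $P\in\mc{P}_{\T_k}$ with
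$\dist_H(P,K^*)\le\eps_k$.
The Lipschitz conditions give $P\in\mc{M}_k$ and $\Phi(P)\le\Phi(K^*)+\ell\eps_k$.

By Blaschke's selection theorem, every subsequence of $(P_k)_k$ has an accumulation
point $K\subset\hat K$.
Since $\eps_k\to0$, continuity gives $K\in\mc{M}$ and $\Phi(K)\le\Phi(K^*)$.
So $K$ is a minimizer, which proves the second statement.
\end{proof}

For $\T_k=\mc{U}_k$ with $N_k$ vertices, Theorem \ref{thm:main} gives
$\eps_k\le C\|\hat K\|N_k^{-2/(d-1)}\log N_k$.
All admissible polytopes at level $k$ have the same face lattice, exactly $N_k$
vertices and $O(N_k)$ faces.

\end{document}
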